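\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\pf}{\noindent{\bf Proof} - }
\newcommand{\fin}{\hfill$\Box$\medskip}

\title{The exact trade-off between level and power for multiple change-point tests under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a test for multiple change-points can achieve if it has to keep its asymptotic level for every stationary absolutely regular sequence. For any lower semicontinuous requirement on the power, as a function of the locations of at most $k$ changes, the smallest possible level is the value of an extremal problem for Poisson cluster processes. One segmentation procedure attains this value for all requirements. A single change can be tested with vanishing errors. Consistency against exactly $k\ge2$ changes requires level $1/e$, and consistency against at most $k$ changes requires level $\max_\lambda \PP(1\le N_\lambda\le k/2)$, where $N_\lambda$ is Poisson with mean $\lambda$. If the regimes under the alternative may also mix arbitrarily slowly, no test guarantees more power than a coin toss. Under a polynomial bound on the mixing coefficients we obtain the exact minimax errors, with their constants, as functions of the minimal spacing between changes.
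\end{abstract}

\section{Introduction}

A change-point test for a time series has to tell a change of regime from a fluctuation caused by dependence. Almost all available tests do so by assuming that the dependence decays at a prescribed rate. This paper asks how much of that assumption is needed. The answer turns out to be very different for one change and for several.

The subject goes back to \cite{page}, and its classical limit theory is collected in \cite{ch}. \cite{lk} consider the epidemic alternative, in which the series leaves its initial regime and later returns to it. \cite{bp} test for several breaks separated by a given fraction of the sample. Tests built on two-sample $U$-statistics of dependent data are studied by \cite{dfgw} and \cite{neh22} for one change, and by \cite{rw} for a changed segment.

Our starting point is the work of \cite{neh25}. They test an absolutely regular series against an alternative $\mathcal H_1^k$ with at most $k$ changes at arbitrary fixed fractions of the sample. They assume a geometric mixing rate, and their results take the same form for every $k$. They also consider series whose changes affect different features, such as the mean, the variance and the autocorrelation. We keep their alternative, allow the changes to be of any nature, and remove the rate from the null hypothesis.

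Several limits to inference without rates are known. \cite{ry10} shows that no procedure decides consistently whether two B-processes have the same law. Hence no change cannot be told from one change in a stationary ergodic series; see \cite{ry19}. In that setting \cite{kr13,kr16} locate the changes when the number of distinct regimes, or the number of changes, is given. \cite{dp} and \cite{nobel} give topological conditions for the existence of consistent tests. \cite{pp} show that many autocorrelation robust tests have size one. As far as we know, the best possible errors have not been determined for a multiple change-point problem under mixing in which they cannot vanish.

We compute these errors. Our main result, Theorem \ref{th1}, describes the power functions that can be guaranteed at a given level. In particular, the smallest level of a test that is consistent against $\mathcal H_1^k$ is
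\begin{equation}\label{ck}
c_k=\max_{\lambda\ge0}\PP(1\le N_\lambda\le k/2),
\end{equation}
where $N_\lambda$ denotes a Poisson variable with mean $\lambda$. Thus $c_1=0$, $c_2=c_3=1/e$ and $c_4=c_5\approx0.587$. A test of level $5\%$ can guarantee asymptotic power $0.05e\approx13.6\%$ against two changes, and no more.

The reason is as follows. An absolutely regular sequence cannot imitate an isolated change, because distant blocks are nearly exchangeable. It can imitate a short excursion, which consists of two or more changes. Mixing then forces the excursions to occur at the points of a Poisson process, so their number cannot be controlled. The same mechanism operates under polynomial mixing rates, where it gives the exact minimax errors (Theorem \ref{th3}).

Several of our tools come from elsewhere. Lower bounds based on rare contamination go back to \cite{bs}, rare long stretches are used by \cite{ry10}, and the category method is used by \cite{dp}. Our least favourable sequences are duration models of the type studied by \cite{parke}; see \cite{di} for the resemblance between regime switching and dependence. The blocking argument that produces Poisson clusters follows \cite{hhl}. Approximate exchangeability of a fixed number of blocks is exploited by \cite{crs}.

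Section 2 sets out the hypotheses and the statistics. Section 3 states the results, and Section 4 gives numerical values. Section 5 contains closing comments. The proofs of the theorems are in Section 6.

\section{Definitions and assumptions}

Let $Y=(Y_i)_{i\in\mathbb Z}$ be a real, strictly stationary sequence. Its coefficient $\beta(m)$ is the total variation distance (supremum over events) between the joint law of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge m}$ and the product of their laws. We use three assumptions.
\begin{itemize}
\item[(A1)] $\beta(m)=O(\kappa^m)$ for some $\kappa\in(0,1)$.
\item[(A2)] $\beta(m)\to0$, that is, $Y$ is absolutely regular.
\item[(A3)] $\beta(m)\le Cm^{-a}$ for all $m\ge1$, where $a,C>0$ are given.
\end{itemize}
Assumption (A1) is that of \cite{neh25}. No moment condition is imposed.

A sample with $j$ changes at times $0=\tau_0<\tau_1<\dots<\tau_j<\tau_{j+1}=n$ is given by
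$$X_i=Y^l_i,\qquad \tau_{l-1}<i\le\tau_l,\quad l=1,\dots,j+1.$$
The \emph{regimes} $Y^1,\dots,Y^{j+1}$ are stationary sequences, and may depend on one another in any way. Consecutive regimes have different laws as processes. Their marginal distributions may coincide.

Write $[x]$ for the integer part of $x$. Identify a set $T=\{t_1<\dots<t_j\}\subset(0,1)$ with a point of the open simplex $\Theta_j$, and let $\mathcal T_k$ be the disjoint union of $\Theta_0=\{\emptyset\},\Theta_1,\dots,\Theta_k$. The hypotheses are the following.
\begin{itemize}
\item[] $\mathcal H_0$: there is no change.
\item[] $\mathcal H_1(T)$: the regimes are fixed, $j=|T|$ and $\tau_l=[nt_l]$.
\item[] $\mathcal H_1^k$: $\mathcal H_1(T)$ holds for some $T$ with $1\le|T|\le k$.
\item[] $\mathcal H_{1,L}^k$: $1\le j\le k$ and $\tau_l-\tau_{l-1}\ge L=L_n$ for $l=1,\dots,j+1$.
\end{itemize}

A test $\psi$ is a sequence of measurable maps $\psi_n:\mathbb R^n\to[0,1]$, which give the probability of rejection. Its pointwise level and its uniform size under $\mathcal H_0$ are
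$$\lev(\psi)=\sup_{Y\text{ satisfying (A2)}}\ \limsup_{n\to\infty}\E\psi_n,\qquad
\size(\psi)=\limsup_{n\to\infty}\ \sup_{Y\text{ satisfying (A3)}}\E\psi_n .$$
Given $\pi:\mathcal T_k\to[0,1]$, we say that $\psi$ \emph{guarantees} $\pi$ if
\begin{equation}\label{guar}
\liminf_{n\to\infty}\E\psi_n\ge\pi(T)
\end{equation}
under $\mathcal H_1(T)$, for every $T\in\mathcal T_k$ and all regimes satisfying (A1). We put $\pi(T)=0$ for every other finite set $T\subset\mathbb R$.

\medskip
We next define the limiting objects. A \emph{cluster} is a finite set $S\subset\mathbb R$ with at least two points. Let $\mathcal R_\eta$ be the set of finite measures on the clusters contained in $[-\eta,\eta]$. For $\rho\in\mathcal R_\eta$, let $\{(x_i,S_i)\}$ be a Poisson process with intensity $dx\,\rho(dS)$, $x\in(0,1)$. Put $\Xi_\rho=\bigcup_i(x_i+S_i)$ and
\begin{equation}\label{Lam}
\Lambda_\eta(\pi)=\sup_{\rho\in\mathcal R_\eta}\E\,\pi(\Xi_\rho),\qquad \Lambda(\pi)=\lim_{\eta\downarrow0}\Lambda_\eta(\pi).
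\end{equation}
The limit exists by monotonicity.

\medskip
We now define the statistics. Enumerate the cylinder sets $\{x:x_1\le q_1,\dots,x_j\le q_j\}$, with $j\ge1$ and rational $q_i$, as $E_1,E_2,\dots$. Choose the order so that $E_1=\{x_1\le0\}$ and $E_w$ involves only the first $w$ coordinates. Then
$$d(Y,Y')=\max_{w\ge1}w^{-1}\big|\PP(Y\in E_w)-\PP(Y'\in E_w)\big|$$
is a distance between stationary laws. Put
$$W=[\log n],\qquad \epsilon=1/W,\qquad \Phi=(\one_{E_1},\dots,\one_{E_W}),\qquad \mu(Y)=\E\,\Phi(Y_1,\dots,Y_W).$$
For a block length $B$, let $K=[n/B]$ and $g=[B/W^4]$. Block $b$ consists of the indices $(b-1)B+1,\dots,bB$. For large $n$ we summarize it by
$$D_b=W^{-4}\sum_{i=0}^{W^4-1}\Phi\big(X_{(b-1)B+ig+1},\dots,X_{(b-1)B+ig+W}\big),\qquad b=1,\dots,K.$$
Our tests use only the differences $D_{b'}-D_b$, measured in the maximum norm $\|\cdot\|$. These are two-sample $U$-statistics with the antisymmetric kernel $h(x,y)=\Phi(y)-\Phi(x)$.

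Call $b$ \emph{flagged} if $\|D_{b+1}-D_{b-1}\|>2\epsilon$. Call $b$ a \emph{mark} if $b$ is flagged and $b-1$ is not. Let $\mathcal P_n=\{b_1<\dots<b_j\}$ be the set of marks in $[3,K-1]$. It determines the (possibly empty) pieces
$$[1,b_1-1],\quad[b_1+2,b_2-1],\quad\dots,\quad[b_j+2,K].$$
Let $V_n$ be the event that $\|D_b-D_{b'}\|\le2\epsilon$ whenever $b,b'$ lie in the same piece, and $\|D_b-D_{b'}\|>2\epsilon$ whenever they lie in consecutive pieces.

Finally let $\sigma=K^{-1/2}$, and let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. Define
$$\pi_\sigma(\{t_1,\dots,t_j\})=\E\,\pi(\{t_1+\sigma U_1,\dots,t_j+\sigma U_j\}).$$
With $B=[\sqrt n]$, the test associated with $\pi$ is
\begin{equation}\label{test}
\psi_n^\pi=\pi_\sigma(\mathcal P_n/K)\,\one_{V_n}.
\end{equation}
The segmentation $\mathcal P_n$ and the event $V_n$ depend on neither $\pi$ nor $k$.

\section{Asymptotics}

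\subsection{Results for general power functions}

\begin{thm}\label{th1}
Let $k\ge1$ and let $\pi:\mathcal T_k\to[0,1]$ be lower semicontinuous. Then
$$\min\{\lev(\psi):\psi\text{ guarantees }\pi\}=\Lambda(\pi).$$
More precisely:
\begin{itemize}
\item[(i)] If $\psi$ guarantees $\pi$, there is a stationary absolutely regular sequence, with finite exponential moments, under which $\limsup_n\E\psi_n\ge\Lambda(\pi)$.
\item[(ii)] The test $\psi^\pi$ guarantees $\pi$, and $\limsup_n\E\psi^\pi_n\le\Lambda(\pi)$ under every stationary absolutely regular sequence.
\end{itemize}
\end{thm}

\pf Given in Section \ref{s1}.

\begin{rem}
The proof of (i) uses (\ref{guar}) only for shifts in the mean of a stationary $m$-dependent sequence, with $m$ arbitrary. Part (ii) covers every change of law. So detecting changes in the variance, the autocorrelation or any other feature requires no higher level than detecting changes in the mean.
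\end{rem}

\subsection{Results for some particular alternatives}

\begin{cor}\label{cor1}
Let $p\in[0,1]$, and let the regimes under the alternative satisfy (A1).
\begin{itemize}
\item[(i)] The smallest level of a test with asymptotic power at least $p$ throughout $\mathcal H_1^k$ is $p\,c_k$. Here $c_1=0$ and, for $r=[k/2]\ge1$,
$$c_k=e^{-\lambda}\sum_{j=1}^r\frac{\lambda^j}{j!}\quad\text{with }\lambda=(r!)^{1/r}.$$
Moreover $c_k\to1$ as $k\to\infty$.
\item[(ii)] Against exactly $k$ changes the smallest level is $p/e$, for every $k\ge2$.
\item[(iii)] Let $A\subset\mathcal T_k$ be open. There is a test of level zero that is consistent against $\mathcal H_1(T)$ for all $T\in A$ if and only if $\Lambda(\one_A)=0$.
\end{itemize}
\end{cor}

\pf Let $\rho\in\mathcal R_\eta$ have mass $\lambda$. The set $\Xi_\rho$ is almost surely a disjoint union of $N_\lambda$ clusters, whose cardinalities are i.i.d.\ and at least two.

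(i) We have $\PP(1\le|\Xi_\rho|\le k)\le\PP(1\le N_\lambda\le r)$. Equality holds for $\rho=\lambda\delta_{\{0,\eta\}}$, and then $\Xi_\rho\subset(0,1)$ except with probability at most $\lambda\eta$. So Theorem \ref{th1} gives the value $pc_k$. The derivative of $\PP(1\le N_\lambda\le r)$ in $\lambda$ is $e^{-\lambda}(1-\lambda^r/r!)$, which identifies the maximum. The choice $\lambda=\sqrt r$ shows that $c_k\to1$.

(ii) Let $R_j$ be the sum of $j$ independent cluster cardinalities, formed from one sequence. The events $\{R_j=k\}$, $j\ge1$, are disjoint. Hence
$$\PP(|\Xi_\rho|=k)=\sum_{j\ge1}\PP(N_\lambda=j)\,\PP(R_j=k)\le\max_{j\ge1}\frac{j^je^{-j}}{j!}=\frac1e .$$
The bound is approached, as $\eta\to0$, by a unit mass on one cluster with $k$ points.

(iii) Apply Theorem \ref{th1} to $\pi=\one_A$. \fin

\begin{rem}
Formula (\ref{Lam}) is easily evaluated for other alternatives. If, for a given $\delta>0$, some change is at distance more than $\delta$ from all the others, the smallest level is $0$. It is also $0$ for two changes with $t_1<1/2<t_2$, although these may be arbitrarily close. For two changes inside a given open interval of length $\ell$ it is $\ell/e$.
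\end{rem}

The constants $c_k$ are below one because power is required only when the regimes mix quickly. If (A2) is all that is assumed under both hypotheses, the data are of no help in the worst case.

\begin{thm}\label{th2}
Suppose that $\liminf_n\E\psi_n\ge p$ under $\mathcal H_1(T)$, for all $T\in\Theta_2$ and all regimes satisfying (A2). Then $\lev(\psi)\ge p$. Consequently, for every $k\ge2$, the constant test $\psi_n=p$ has the smallest level among the tests with asymptotic power at least $p$ against $\mathcal H_1^k$ with absolutely regular regimes.
\end{thm}

\pf Given in Section \ref{s2}.

\subsection{Results for polynomial mixing rates}

The Poisson bounds are not confined to very slow mixing. Under (A3) they appear for spacings of order $n^{1/(1+a)}$ or less, the scale suggested by the Fuk--Nagaev inequality for mixing sequences \citep{rio}. The next theorem gives the exact errors at and below that scale.

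\begin{thm}\label{th3}
Let $k\ge2$ and $p\in[0,1]$. Let $L=L_n$ be integers with $L=o(n)$ and $L\ge n^\gamma$ for some $\gamma>0$. Suppose that
\begin{equation}\label{lamn}
\lambda_n:=\frac{C(1+a)^{1+a}}{2a^a}\,\frac n{L^{1+a}}\longrightarrow\lambda_*\in[0,\infty].
\end{equation}
\begin{itemize}
\item[(i)] Consider the tests whose asymptotic power under $\mathcal H^k_{1,L}$ is at least $p$, uniformly in the change times, for all fixed regimes satisfying (A1). Their smallest size is
$$p\,\sup\{\PP(1\le N_\lambda\le k/2):0\le\lambda\le\lambda_*,\ \lambda<\infty\}.$$
\item[(ii)] Fix $\Delta\in(0,1)$. Consider the tests whose asymptotic power under $\mathcal H^k_{1,L}$ is at least $p$, uniformly in the change times and in all regimes satisfying (A3) and $d(Y^l,Y^{l+1})\ge\Delta$. Their smallest size is
$$p\,(1-e^{-\lambda_*}).$$
\end{itemize}
Both values are attained by tests that do not depend on $a$, $C$ or $\Delta$. For $k=1$ the smallest size is $0$ in both problems.
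\end{thm}

\pf Given in Section \ref{s3}.

\medskip
In problem (ii) the minimax sum of the two error probabilities is therefore $1-e^{-\lambda_*}$, whatever the size $\Delta$ of the changes. For $\lambda_*=\infty$ the two values are $pc_k$ and $p$, as in Corollary \ref{cor1} and Theorem \ref{th2}.

\section{Numerical values}

The limits are explicit, so no simulation is needed to evaluate them. Table \ref{tab1} lists $c_k$ and the least favourable intensity. Its last row is $\min(1,0.05/c_k)$, the largest power that a test of level $5\%$ can guarantee throughout $\mathcal H_1^k$ when the regimes satisfy (A1).

\begin{table}[ht]
\centering
\caption{Exact limits for testing against at most $k$ changes.}\label{tab1}
\medskip
\begin{tabular}{|l|cccccc|}
\hline
$k$&1&2, 3&4, 5&6, 7&8, 9&10, 11\\
\hline
Least favourable $\lambda$&--&1&1.414&1.817&2.213&2.605\\
Smallest level of a consistent test&0&0.368&0.587&0.726&0.817&0.877\\
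Guaranteed power at level $0.05$&1&0.136&0.085&0.069&0.061&0.057\\
\hline
\end{tabular}
\end{table}

Theorem \ref{th3}(ii) converts a mixing bound into a spacing. A uniformly consistent test of size $5\%$ exists exactly when $\lambda_*\le-\log0.95$. For $\beta(m)\le m^{-1}$ the critical spacing is about $6.24\,n^{1/2}$. For $\beta(m)\le m^{-2}$ it is about $4.04\,n^{1/3}$.

\section{Concluding remarks}

Under a geometric mixing rate, one change and several changes can be treated alike. Without a rate under the null hypothesis, an isolated change can still be tested with vanishing errors. Transient changes cannot, and the unavoidable error is given by (\ref{Lam}). So a test that is consistent against $\mathcal H_1^k$ with $k\ge2$ can have a conventional level only under a restriction on the dependence that goes beyond absolute regularity.

Our tests are designed to attain the asymptotic bounds, and we make no claim about their behaviour in small samples. We have not determined the analogue of (\ref{Lam}) for a general $\pi$ when the regimes satisfy only (A2). Theorem \ref{th2} settles that question for $\mathcal H_1^k$ with $k\ge2$.

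\section{Appendix: Proofs of the results}

\subsection{Some useful results}

We use two standard facts on absolute regularity; see \cite{vr} and \cite{brad}.

\begin{lem}\label{lmix}
Let $Y$ be stationary.
\begin{itemize}
\item[(a)] If $A\in\sigma(Y_i,i\le0)$ and $A'\in\sigma(Y_i,i\ge m)$, then $|\PP(A\cap A')-\PP(A)\PP(A')|\le\beta(m)/2$.
\item[(b)] Consider the restrictions of $Y$ to $J$ intervals at mutual distances at least $m$. Their joint law is within $J\beta(m)$ of the product of their laws in total variation.
\end{itemize}
\end{lem}

\begin{lem}\label{lbaire}
Let $u_n$ be continuous functions on a complete metric space. Suppose that $\limsup_nu_n<c$ at every point of a nonempty open set $O$. Then there are $c'<c$, $n_0$ and an open ball $O'\subset O$ such that $u_n\le c'$ on $O'$ for all $n\ge n_0$.
\end{lem}

\pf The closed sets $\bigcap_{n\ge j}\{u_n\le c-1/j\}$, $j\ge1$, cover $O$. By Baire's theorem one of them contains a ball in $O$. \fin

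\subsection{Preliminaries}

We first construct the sequences used in all the lower bounds. A \emph{word} $f$ of length $|f|\ge1$ is a map $\{1,\dots,|f|\}\to\{1,2\}$, extended by zero to $\mathbb Z$. There are countably many words. Let $\mathcal V$ be the set of families $\nu=(\nu_f)$ of nonnegative numbers with
$$\|\nu\|_1:=\sum_f|f|\,|\nu_f|<\infty .$$
With the distance $\|\nu-\nu'\|_1$ this space is complete, and the finitely supported families are dense in it.

Fix an i.i.d.\ Gaussian sequence $(\xi_i)$. Let $N_{s,f}$, $s\in\mathbb Z$, be Poisson variables with means $\nu_f$, independent of one another and of $(\xi_i)$. Put
$$Y^\nu_i=\xi_i+\sum_{s,f}N_{s,f}\,f(i-s).$$
Adding $\nu'$ to $\nu$ amounts to adding an independent family of words to $Y^\nu$.

\begin{lem}\label{lshot}
The sequence $Y^\nu$ is stationary, has finite exponential moments, and satisfies
\begin{equation}\label{beta}
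\beta(m)\le2\sum_f\nu_f\,(|f|-m)_+ .
\end{equation}
In particular it satisfies (A2), and it satisfies (A1) if $\nu$ has finite support. The laws of $(Y^\nu_i)_{1\le i\le n}$ and $(Y_i^{\nu'})_{1\le i\le n}$ are within $n\|\nu-\nu'\|_1$ in total variation.
\end{lem}

\pf The number of words covering a given index is Poisson with mean $\|\nu\|_1$. This gives existence and the moments, and stationarity is clear.

Let $\Pi$ be the collection of placed words that cover both $0$ and $m$. Their expected number is $e_m=\sum_f\nu_f(|f|-m)_+$. We can write $(Y^\nu_i)_{i\le0}=F(Z,\Pi)$ and $(Y^\nu_i)_{i\ge m}=F'(Z',\Pi)$ with $Z,Z',\Pi$ independent. Replacing $\Pi$ by an independent copy $\Pi'$ in the second expression produces the product law. Hence $\beta(m)\le\PP(\Pi\ne\Pi')\le2e_m$, and $e_m\to0$ by dominated convergence.

For the last claim, $n+|f|-1\le n|f|$ placements of $f$ meet $\{1,\dots,n\}$. For each of them, the two Poisson counts can be coupled so as to differ with probability at most $|\nu_f-\nu'_f|$. \fin

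We shall turn clusters into words. For $x\in\mathbb R$ and a cluster $S=\{s_1<\dots<s_j\}$, let $f^{(n)}_{x,S}$ be the function on $\mathbb Z$ defined as follows. On $\big([n(x+s_l)],[n(x+s_{l+1})]\big]$, $1\le l<j$, it equals $1$ if $l$ is odd and $2$ if $l$ is even. Elsewhere it is zero.

\begin{lem}\label{ldisc}
Let $\rho\in\mathcal R_\eta$. Let $\{(x_i,S_i)\}$ be a Poisson process with intensity $dx\,\rho(dS)$, $x\in\mathbb R$, independent of $Y^\nu$. Then $Y^\nu+\sum_if^{(n)}_{x_i,S_i}$ has the law of $Y^{\nu+\nu^{(n)}}$, where $\nu^{(n)}\in\mathcal V$ depends only on $\rho$ and $n$, and
$$\|\nu^{(n)}\|_1=\int(\max S-\min S)\,\rho(dS).$$
\end{lem}

\pf Each $f^{(n)}_{x,S}$ is zero or a translate of a word. Replacing $x$ by $x+1/n$ translates it by one. By the mapping theorem for Poisson processes, the numbers of copies of the various translated words are independent Poisson variables, with means $\nu_f^{(n)}$ that do not depend on the translation. The norm $\|\nu^{(n)}\|_1$ is the expected number of words covering the index $0$. That index is covered exactly when $x+\min S<0\le x+\max S$. \fin

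The next two lemmas serve for the upper bounds.

\begin{lem}\label{lconc}
If block $b$ lies within a regime $Y$ and $g>W$, then
$$\PP\big(\|D_b-\mu(Y)\|>\epsilon\big)\le2We^{-2W^2}+W^4\beta(g-W).$$
If $B$ is at least a positive power of $n$, this bound is $o(1/n)$ under (A1), and it is $O(W^{4+4a}B^{-a})$ uniformly under (A3).
\end{lem}

\pf By Lemma \ref{lmix}(b), the $W^4$ terms of $D_b$ can be replaced by independent ones at a cost of $W^4\beta(g-W)$. Then apply Hoeffding's inequality to each of the $W$ coordinates. The term $2We^{-2W^2}$ is smaller than any power of $1/n$. \fin

\begin{lem}\label{liso}
Assume $\mathcal H_0$ and (A2), and let $B=[\sqrt n]$ and $\delta>0$. Let $I_n$ be the event that some point of $\mathcal P_n$ is at distance more than $\delta K$ from $1$, from $K$ and from all other points of $\mathcal P_n$. Then $\PP(V_n\cap I_n)\to0$.
\end{lem}

\pf Fix a large integer $J$ and put $u=[\delta J/2]$. Consider the vectors $D_b$ on the grid $b=i[K/J]$, $1\le i\le J$. By Lemma \ref{lmix}(b), their joint law is within $J\beta(B)=o(1)$ of that of an i.i.d.\ sample.

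On $I_n$ there are two consecutive pieces with at least $\delta K-2$ blocks each. For large $n$ each of them contains $u$ consecutive grid points. On $V_n\cap I_n$ we thus obtain two disjoint sets of $u$ consecutive grid points such that the distances $\|D_b-D_{b'}\|$ are at most $2\epsilon$ within each set and exceed $2\epsilon$ across the sets.

Given $2u$ vectors, at most two of the $\binom{2u}u$ ordered splits into halves have this property. Indeed, the halves must be the two components of the graph that joins vectors at distance at most $2\epsilon$. By exchangeability, a given pair of sets has the property with probability at most $2/\binom{2u}u\le2^{1-u}$ in an i.i.d.\ sample. There are at most $J^2$ pairs. Hence $\limsup_n\PP(V_n\cap I_n)\le J^22^{1-u}$, which tends to $0$ as $J\to\infty$. \fin

\subsection{Proof of Theorem \ref{th1}}\label{s1}

\noindent{\it Part (i).} Let $u_n(\nu)$ be the value of $\E\psi_n$ under $Y^\nu$. It is continuous in $\nu$ by Lemma \ref{lshot}. Suppose that $\limsup_nu_n(\nu)<\Lambda(\pi)$ for every $\nu\in\mathcal V$. By Lemma \ref{lbaire} there are $0\le c<\Lambda(\pi)$, $R>0$, $n_0$ and a finitely supported $\nu^0$ such that
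\begin{equation}\label{ball}
u_n(\nu)\le c\qquad\text{whenever }n\ge n_0\text{ and }\|\nu-\nu^0\|_1<R .
\end{equation}
Choose $c'\in(c,\Lambda(\pi))$, and then $\lambda_0$ with $\PP(N_{\lambda_0}\le k)<c'$. Let $0<\eta<R/(2\lambda_0)$. There is $\rho\in\mathcal R_\eta$ with $\E\pi(\Xi_\rho)>c'$. Since $\pi$ vanishes on sets with more than $k$ points, the mass of $\rho$ is at most $\lambda_0$.

Apply Lemma \ref{ldisc} to $\nu^0$ and $\rho$, using the same Poisson process $\{(x_i,S_i)\}$ for all $n$. Then $\|\nu^{(n)}\|_1\le2\eta\lambda_0<R$. Let $G$ be the event that no $x_i$ is within $\eta$ of $0$ or $1$, and that no two $x_i\in(0,1)$ are within $2\eta$ of each other. We have $\PP(G^c)\le4\lambda_0\eta+2\lambda_0^2\eta$.

Condition on a realization of the Poisson process that lies in $G$. The sample then follows $\mathcal H_1(T)$ with $T=\bigcup_{x_i\in(0,1)}(x_i+S_i)=\Xi_\rho$. Its regimes are among $Y^{\nu^0}$, $Y^{\nu^0}+1$ and $Y^{\nu^0}+2$. They do not depend on $n$ and they satisfy (A1). By (\ref{ball}), (\ref{guar}) and Fatou's lemma,
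$$c\ge\liminf_nu_n(\nu^0+\nu^{(n)})\ge\E[\pi(\Xi_\rho)\one_G]\ge c'-4\lambda_0\eta-2\lambda_0^2\eta .$$
This is false for small $\eta$. Hence $\limsup_nu_n(\nu)\ge\Lambda(\pi)$ for some $\nu\in\mathcal V$, which proves (i).

\medskip
\noindent{\it Part (ii): the power.} Assume $\mathcal H_1(T)$ with regimes satisfying (A1). Let $b_l^*$ be the block that contains $[nt_l]$. Every other block lies within one regime. By Lemma \ref{lconc}, with probability tending to one, all these other blocks satisfy $\|D_b-\mu(Y^l)\|\le\epsilon$, where $Y^l$ is the regime concerned. For large $n$ we also have $\|\mu(Y^l)-\mu(Y^{l+1})\|>4\epsilon$.

In that case each $b_l^*$ is flagged, and no index at distance at least two from all the $b_l^*$ is flagged. So there is exactly one mark for each change, equal to $b_l^*-1$ or $b_l^*$, and there are no other marks. No piece contains a $b_l^*$, so $V_n$ holds. Since $b_l^*/K\to t_l$ and $\sigma\to0$, lower semicontinuity gives $\liminf_n\E\psi_n^\pi\ge\pi(T)$.

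\medskip
\noindent{\it Part (ii): the level.} Assume $\mathcal H_0$ and (A2). Define $D_b$ for all $b\in\mathbb Z$ from the two-sided sequence, and let $\mathcal P\subset\mathbb Z$ be the resulting set of marks. This set depends on $n$, it is stationary, and $\mathcal P_n=\mathcal P\cap[3,K-1]$. The event $\{b\in\mathcal P\}$ depends only on the blocks $b-2,\dots,b+1$. Put
$$v_n(x)=\PP\big(\mathcal P\cap[1,xK]=\emptyset\big).$$
Pass to a subsequence along which $\E\psi_n^\pi$ tends to its upper limit, $\PP(0\in\mathcal P)$ converges, and $v_n(1)\to e^{-\lambda}$ for some $\lambda\in[0,\infty]$.

\smallskip
{\it Step 1: the marks may be assumed rare.} Suppose that $\PP(0\in\mathcal P)$ has a positive limit. For each $J$, the events $\{5i\in\mathcal P\}$, $1\le i\le J$, are asymptotically independent by Lemma \ref{lmix}(b). Hence $|\mathcal P_n|\to\infty$ in probability, and $\E\psi_n^\pi\to0$.

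We may therefore assume that $\PP(0\in\mathcal P)\to0$. Deleting four indices at the end of an interval then changes its set of marks with vanishing probability. So Lemma \ref{lmix}(b) gives the following property.
\begin{quote}
$(*)$ For any fixed number of disjoint intervals, the total variation distance between the joint law of their sets of marks and the product law tends to zero.
\end{quote}
It follows that $v_n(x+y)-v_n(x)v_n(y)\to0$. Hence $v_n(x)\to e^{-\lambda x}$ for rational $x>0$, and by monotonicity for all $x>0$. If $\lambda=\infty$, then again $|\mathcal P_n|\to\infty$ in probability. So assume $\lambda<\infty$.

\smallskip
{\it Step 2: approximation by a lattice cluster process.} Fix a large integer $M$, and put $h=[K/M]$ and $h'=[h/M]$. The bounds $O(\cdot)$ below hold for all large $n$, with constants that depend only on $\lambda$. Let $\mathcal A$ be the family of subsets of $\{0,\dots,h'\}$ that contain $0$. Define
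$$\omega(A)=\PP\big(\mathcal P\cap[-h,h]=A\big),\qquad \bar\omega=\sum_{A\in\mathcal A}\omega(A),\qquad q=\PP\big(\mathcal P\cap[1,h]\ne\emptyset\big)=O(M^{-1}).$$
For $1\le s\le h-h'$ and $A\in\mathcal A$, consider the event $F_{s,A}=\{\mathcal P\cap[s-h,s+h]=s+A\}$. It has probability $\omega(A)$ and implies $\mathcal P\cap[1,h]=s+A$. In particular these events are disjoint.

Suppose that $[1,h]$ contains a mark and that no $F_{s,A}$ occurs. By looking at the first mark in $[1,h]$, we see that one of two things happens.
\begin{itemize}
\item There is a mark in $(-h',0]\cup(h-h',h]$. By Step 1 this has probability $O(M^{-2})$.
\item Two marks in $(-h,2h]$ are more than $h'$ apart. Cut $(-h,2h]$ into $4M$ nearly equal intervals, each shorter than $h'$. Two of them must contain a mark. By Step 1 and $(*)$ this has probability at most $\binom{4M}2\lambda^2M^{-4}+o(1)=O(M^{-2})$.
\end{itemize}
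Therefore
\begin{equation}\label{mass}
(h-h')\bar\omega=q+O(M^{-2}),\qquad z:=h\bar\omega=q+O(M^{-2}).
\end{equation}

Take a Poisson process on $\{1,\dots,Mh\}\times\mathcal A$ with intensity $\omega(A)$ at $(s,A)$. Let $\mathcal Q$ be the union of the sets $s+A$ over its points, and let $\mathcal Q_1$ be the union over the points with $s\le h$. Then $\PP(\mathcal Q_1=\emptyset)=e^{-z}$, and $\PP(\mathcal Q_1=s+A)\ge e^{-z}\omega(A)$ for $1\le s\le h$. By (\ref{mass}), the laws of $\mathcal Q_1$ and $\mathcal P\cap[1,h]$ share a mass of at least
$$\min(e^{-z},1-q)+e^{-z}(h-h')\bar\omega=1-O(M^{-2}).$$
The same holds for each of the $M$ consecutive intervals of length $h$. The intervals $[1,Mh]$ and $[3,K-1]$ differ by at most $M+2$ indices. Using $(*)$, we can therefore couple the Poisson process with the data so that
\begin{equation}\label{coup}
\PP(\mathcal P_n\ne\mathcal Q)=O(M^{-1}).
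\end{equation}

\smallskip
{\it Step 3: removal of single points.} Let $\mathcal Q'$ be the union of the sets $s+A$ over the Poisson points with $|A|\ge2$. The Poisson process has total mass $Mz=O(1)$, and $h'/K\le M^{-2}$. So, except with probability $O(M^{-2})$, its positions $s$ are more than $2h'$ away from each other and from $1$ and $K$.

When this holds, $\mathcal P_n=\mathcal Q\ne\mathcal Q'$ implies the event $I_n$ of Lemma \ref{liso} with $\delta=1/(2M^2)$. That lemma and (\ref{coup}) give $\PP(V_n\cap\{\mathcal P_n\ne\mathcal Q'\})=O(M^{-1})$. Hence
\begin{equation}\label{red}
\E\psi^\pi_n\le\E\,\pi_\sigma(\mathcal Q'/K)+O(M^{-1}).
\end{equation}

\smallskip
{\it Step 4: removal of the lattice.} Replace each Poisson point $(s,A)$ with $|A|\ge2$ by
$$\big((s-U)/(Mh),\,A/K\big),$$
with an independent variable $U$, uniform on $(0,1)$, for each point. The result is a Poisson process with intensity $dx\,\rho(dS)$ on $(0,1)$, for some $\rho\in\mathcal R_{1/M^2}$.

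Outside the exceptional event of Step 3, $\Xi_\rho$ is obtained from $\mathcal Q'/K$ by moving each point by at most $2/h$. Such a move changes the law of $t+\sigma U_1$ by at most $1/(h\sigma)$ in total variation. Since $\pi_\sigma$ vanishes on sets with more than $k$ points, its value changes by at most $k/(h\sigma)=o(1)$.

Finally, adding independent variables $\sigma U_i$ to all points of $\Xi_\rho$ produces $\Xi_{\rho'}$ for some $\rho'\in\mathcal R_{1/M^2+\sigma}$. Thus $\E\pi_\sigma(\Xi_\rho)\le\Lambda_{2/M^2}(\pi)$ for large $n$. With (\ref{red}) we obtain, along the subsequence,
$$\lim_n\E\psi_n^\pi\le\Lambda_{2/M^2}(\pi)+O(M^{-1}).$$
Letting $M\to\infty$ completes the proof. \fin

\subsection{Proof of Theorem \ref{th2}}\label{s2}

Let $u_n(\nu)$ be as above, and define
$$\alpha_*=\inf_O\ \limsup_{n\to\infty}\ \sup_{\nu\in O}u_n(\nu),$$
where $O$ ranges over the open balls of $\mathcal V$. Lemma \ref{lbaire} shows that $\alpha_*\le\lev(\psi)$. We prove that $\alpha_*\ge p$.

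Fix $\lambda>0$ and $\delta\in(0,1)$. Choose a ball $O$, with centre $\nu^0$ and radius $2R$, on which $u_n\le\alpha_*+\delta$ for all large $n$. Choose $0<\eta<\min(\delta,R/\lambda)$, and put
$$w_n(\nu)=\int_0^{1-\eta}\E\,\psi_n\big(Y^\nu+f^{(n)}_{x,\{0,\eta\}}\big)\,dx ,$$
where $\psi_n$ is applied to the coordinates $1,\dots,n$. The integrand is the power against the two changes $\{x,x+\eta\}$ with regimes $Y^\nu,Y^\nu+1,Y^\nu$. By Fatou's lemma, $\liminf_nw_n(\nu)\ge(1-\eta)p>p-\delta$ for every $\nu$.

The functions $w_n$ are continuous by Lemma \ref{lshot}. Apply Lemma \ref{lbaire} to $-w_n$. It gives a ball $O'\subset\{\|\nu-\nu^0\|_1<R\}$ on which $w_n\ge p-\delta$ for all large $n$. By the definition of $\alpha_*$, for infinitely many $n$ there is $\nu_n\in O'$ with $u_n(\nu_n)\ge\alpha_*-\delta$.

Apply Lemma \ref{ldisc} to $\nu_n$ and to the measure $\rho$ with mass $\lambda$ at the cluster $\{0,\eta\}$. Then $\|\nu^{(n)}\|_1=\lambda\eta<R$, so $\nu_n+\nu^{(n)}\in O$. Only the Poisson points with $x\in(-\eta,1)$ can affect the sample. Retain the cases in which there is no such point, or exactly one and it lies in $(0,1-\eta)$. For infinitely many $n$ this gives
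\begin{align*}
\alpha_*+\delta\ge u_n(\nu_n+\nu^{(n)})&\ge e^{-\lambda(1+\eta)}\{u_n(\nu_n)+\lambda w_n(\nu_n)\}\\
&\ge e^{-\lambda(1+\eta)}\{\alpha_*-\delta+\lambda(p-\delta)\}.
\end{align*}
Let $\delta\to0$, so that $\eta\to0$ as well. We obtain $\alpha_*(e^\lambda-1)\ge\lambda p$. Letting $\lambda\to0$ yields $\alpha_*\ge p$. \fin

\subsection{Proof of Theorem \ref{th3}}\label{s3}

\noindent{\it Lower bounds.} There is nothing to prove if $\lambda_*=0$. Otherwise fix $0<\lambda<\lambda_*$. For $0\le x\le\lambda$, let $Y^{[x]}$ be the sequence $Y^\nu$ in which the word made of $L$ ones has intensity $x/n$ and all other words have intensity zero. By (\ref{beta}),
$$m^a\beta(m)\le\frac{2x}n\,m^a(L-m)_+\le\frac{2x}n\,\frac{a^aL^{1+a}}{(1+a)^{1+a}}=\frac{Cx}{\lambda_n}.$$
So all the sequences $Y^{[x]}$ satisfy (A3) when $n$ is large.

(i) Under $Y^{[\lambda]}$, the number $N$ of words that meet the sample is Poisson with mean $\lambda(n+L-1)/n\to\lambda$. Since $L=o(n)$, with probability tending to one these words are more than $L$ away from each other and from both ends. Condition on such a placement with $1\le N\le k/2$. The sample then follows $\mathcal H^k_{1,L}$ with the fixed regimes $\xi,\xi+1,\xi,\dots,\xi$. Hence $\size(\psi)\ge p\,\PP(1\le N_\lambda\le k/2)$. Take the supremum over $\lambda<\lambda_*$ and use continuity in $\lambda$.

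(ii) Choose the mean and variance of $\xi_1$ so that $\PP(-1<\xi_1\le0)>\Delta$. Since $\PP(Y_1^{[x]}\ne\xi_1)\le\lambda L/n$, we have $d(Y^{[x]},Y^{[x]}+1)\ge\Delta$ for all $x\le\lambda$ when $n$ is large. Let $u_n(x)=\E\psi_n(Y^{[x]})$. For bounded $F$ one has $\frac d{dy}\E F(N_y)=\E F(N_y+1)-\E F(N_y)$. Applying this to each of the finitely many Poisson counts involved gives
$$u_n'(x)=\frac1n\sum_{s=1-L}^{n-1}\Big\{\E\,\psi_n\big(Y^{[x]}+\one_{(s,s+L]}\big)-u_n(x)\Big\}.$$
For $L\le s\le n-2L$, the expectation in braces is the power against an alternative allowed in (ii). Therefore $u_n'(x)\ge p-u_n(x)-o(1)$, uniformly on $[0,\lambda]$. Multiplying by $e^x$ and integrating, we get $u_n(\lambda)\ge p(1-e^{-\lambda})-o(1)$. Now let $\lambda\uparrow\lambda_*$.

\medskip
\noindent{\it The tests.} It suffices to treat $p=1$, since a test can be multiplied by $p$. Take $B=[L/W]$, $\ell=W-1$ and $r=[k/2]$. Every segment of length at least $L$ contains $\ell$ consecutive blocks. Call block $b$ \emph{low} if $\|D_b-D_1\|\le2\epsilon$, and \emph{high} if $\|D_b-D_1\|>4\epsilon$. Consider three events.
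\begin{itemize}
\item[] $G_1$: block $K$ is not low.
\item[] $G_2$: there are $\ell$ consecutive high blocks.
\item[] $G_3$: the blocks that are not low can be covered by at most $r$ intervals, in each of which at least one of any two consecutive blocks is high.
\end{itemize}
In problem (i) reject on $G_1\cup(G_2\cap G_3)$. In problem (ii) reject on $G_2$. For $k=1$ reject on $G_1$. By Lemma \ref{lconc},
$$\theta_n:=\sup_{Y\text{ satisfying (A3)}}\PP\big(\|D_1-\mu(Y)\|>\epsilon\big)=O(W^{4+5a}L^{-a}).$$
Hence $W\theta_n\to0$ and $\theta_n^2=o(L^{-a})$.

\medskip
\noindent{\it Power.} In problem (ii), $\|\mu(Y^1)-\mu(Y^2)\|\ge\Delta$ as soon as $W\ge1/\Delta$. Choose $\ell$ consecutive blocks in the second segment. With probability at least $1-W\theta_n$, their vectors are within $\epsilon$ of $\mu(Y^2)$ and $D_1$ is within $\epsilon$ of $\mu(Y^1)$. Then $G_2$ occurs, provided that $6\epsilon<\Delta$. For $k=1$ the same argument, applied to blocks $1$ and $K$, gives $G_1$ in either problem.

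In problem (i), Lemma \ref{lconc} shows that, with probability tending to one uniformly in the change times, every block lying within a regime $Y^l$ satisfies $\|D_b-\mu(Y^l)\|\le\epsilon$. Assume this, and let $n$ be large. Such a block is low if $Y^l$ has the law of $Y^1$, and high otherwise. So $G_2$ occurs, and $G_1$ occurs if the first and last regimes have different laws.

If they have the same law, consider the maximal strings of consecutive regimes whose laws differ from that of $Y^1$. Each string is bounded by two changes of its own, so there are at most $r$ strings. The blocks that meet a string form an interval. All of them are high, except possibly those that straddle a change, and no two of the latter are adjacent. All remaining blocks are low. Thus $G_3$ occurs.

\medskip
\noindent{\it Size.} Assume $\mathcal H_0$ and (A3). Call block $b$ \emph{far} if $\|D_b-\mu(Y)\|>3\epsilon$, and call a set of $\ell$ consecutive far blocks a \emph{run}. Fix $M$. Form $M$ groups of $[K/M]-2$ consecutive blocks, with two unused blocks between successive groups. At most $3M$ blocks are unused in all.

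Let $N$ be the number of groups that contain a run, and let $q$ be the probability that a given group contains one. By Lemma \ref{lmix}(b), the law of $N$ is within $M\beta(2B)=o(1)$ of the binomial law with parameters $M$ and $q$.

To bound $q$, put $m=[a\ell/(1+a)]$. A run contains $\ell-m$ pairs $(b,b+m)$ of far blocks. By Lemma \ref{lmix}(a), both blocks of a given pair are far with probability at most $\theta_n^2+\frac12\beta((m-1)B)$. Moreover $(m-1)B\sim aL/(1+a)$ and $(\ell-m)B\sim L/(1+a)$. Markov's inequality now gives, uniformly under (A3),
\begin{equation}\label{qb}
Mq\le\frac K{\ell-m}\Big\{\theta_n^2+\frac C2\big((m-1)B\big)^{-a}\Big\}=\lambda_n(1+o(1)).
\end{equation}

With probability at least $1-(3M+2)\theta_n$, no unused block is far and both $D_1$ and $D_K$ are within $\epsilon$ of $\mu(Y)$. Assume this. Then $G_1$ fails, which settles the case $k=1$. Also, every high block is far and no far block is low.

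If $G_2$ occurs, there is a run. It contains no unused block, so it lies in one group and $N\ge1$. If $G_3$ occurs, its intervals cover all far blocks. None of these intervals meets two groups, since it would then contain two consecutive unused blocks, and these are not high. So $N\le r$.

By (\ref{qb}), the sizes of the tests for (i) and (ii) are therefore at most
$$\sup_q\PP\big(1\le\operatorname{Bin}(M,q)\le r\big)\qquad\text{and}\qquad\sup_q\PP\big(\operatorname{Bin}(M,q)\ge1\big),$$
where $q$ ranges over $[0,\min(1,\lambda_*/M)]$. Let $M\to\infty$. If $Mq\to\lambda<\infty$, the binomial law tends to that of $N_\lambda$. If $Mq\to\infty$, the binomial variable tends to infinity in probability. The upper limits of the two bounds are thus at most $\sup_{\lambda\le\lambda_*}\PP(1\le N_\lambda\le r)$ and $1-e^{-\lambda_*}$. They match the lower bounds. \fin

\end{document}
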